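\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\K}{\mathcal K}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf A short proof of the Hu--Lin--Stoyanov theorem on\\[4pt]
functional equations of power-mixture type}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Three nonnegative random variables $T,A,B$ determine a {\it functional
equation of power-mixture type} for the Laplace--Stieltjes transform of a
distribution on $[0,\infty)$. Hu, Lin and Stoyanov showed that it has exactly
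one solution with a prescribed mean $\mu\in(0,\infty)$ and finite variance if
and only if $\E[T]<1$, $\E[A]=1$, $\E[A^2]<\infty$ and $\E[B]<\infty$, and
they found the variance. We prove this theorem in full from two elementary
lemmas. The first eliminates $B$ and gives the moment conditions and the
variance. The second is a one-line estimate which gives both {\it existence}
and {\it uniqueness}, by an iteration started at the line $1-\mu s$. Beyond
basic integration theory, we quote only the uniqueness and continuity theorems
for Laplace--Stieltjes transforms. The gamma and Riemann-zeta versions of the
theorem follow by substitution.

\noindent{\bf Running title:} A short proof for power-mixture equations.
\end{abstract}

\section{Introduction}

Our subject is a family of functional equations which characterize probability
distributions on $[0,\infty)$ through their Laplace--Stieltjes transforms
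(LS-transforms). The model case comes from the distributional equation
$Z\stackrel{\rm d}{=}X+TZ$ of Pitman and Yor \cite{PY}, in which $T$ is given
and $Z$ is a length-biased version of the unknown $X$. Hu, Lin and Stoyanov
\cite{HLS} embedded this case in the class of {\it power-mixture equations}
and determined exactly when there is a unique solution with a given mean and
finite variance. Our aim is a short, self-contained proof of their theorem.

The model case with $T>0$ was first settled by Iksanov \cite{I02,I04}. In
\cite{I02} the solution is constructed by monotone iteration and the renewal
theorem, following Durrett and Liggett \cite{DL}. A second argument there uses
Banach's theorem in a metric built from characteristic functions, with a
contraction estimate of Iksanov and Jurek \cite{IJ}. Such equations are closely
related to the smoothing transform. Contraction arguments for the latter, in
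minimal $L^p$ and Zolotarev metrics, can be found in R\"osler \cite{R} and in
the review by Alsmeyer \cite{Al}.

The only proof of the general theorem that we know of is the original one. It
uses nine of the ten lemmas of \cite{HLS}, eight of them quoted from other
sources, among them Hu and Lin \cite{HL}. Existence is obtained from Bernstein
functions, a sharp two-moment upper bound for LS-transforms, and a decreasing
iteration which preserves two moments. Uniqueness is obtained separately,
through equilibrium distributions.

The proof below rests on three observations. First, the parameter $B$ enters
the equation by the same operation as $T$ does, so the lemma which computes the
moments of a solution also eliminates $B$. Second, one step of the iteration
turns an error bound $\varepsilon s+Cs^2$ into $\varepsilon s+\E[T]\,Cs^2$.
The case $\varepsilon=0$ gives existence, and $\varepsilon\to0$ gives
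uniqueness. Third, it pays to start the iteration at the line $1-\mu s$,
although this is not an LS-transform. The bound on the distance from the
starting point to the limit then says precisely that the limit has mean $\mu$
and finite variance.

The ingredients have a history. The Lipschitz inequality behind Lemma
\ref{L2} appears in the uniqueness proofs of \cite{HLS} and \cite{I02}, and the
latter traces its uniqueness lemma to Athreya \cite{At}. Testing such an
inequality against powers of $s$ is a familiar device in kinetic theory. See
Gabetta, Toscani and Wennberg \cite{GTW} and especially Bobylev, Cercignani and
Gamba \cite{BCG}, who use it to study generalized Maxwell models and their
self-similar solutions. The Poisson approximation in Lemma \ref{L1} is
classical (cf.\ Feller \cite{F}, Section XIII.7). Our contribution is the
arrangement of these ideas into a short proof.

Section 2 states the results and Section 3 illustrates them. The two lemmas are
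in Section 4 and the proofs of the results in Section 5. Section 6 compares the
argument with earlier ones.

\section{Formulation of the problem. Main results}

All random variables below take values in $[0,\infty)$, and their moments may
be infinite. For $U\sim F_U$ we write $\hat F_U(s)=\E[\e^{-sU}]$, $s\ge0$.

Fix a number $\mu\in(0,\infty)$ and random variables $T,A,B$. Let $\K$ be the
set of Borel functions $f$ on $[0,\infty)$ with $1-\mu s\le f(s)\le1$. It
contains the LS-transform of every distribution with mean $\mu$. For $f\in\K$
and $s\ge 0$ put
\begin{equation}\label{sigma}
\sigma_f(s)=\E\Big[\frac{1-f(Ts)}{T}\Big],\qquad
\sigma_B(s)=\int_0^s\hat F_B(t)\dd t,
\end{equation}
where the ratio is read as $\mu s$ on the event $\{T=0\}$. This ratio always
lies in $[0,\mu s]$, and so does $\sigma_f(s)$. If $X\sim F$ has mean $\mu$, we
abbreviate $\sigma_{\hat F}$ to $\sigma$. The equation of \cite{HLS} for the
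unknown $F$ is
\begin{equation}\label{main}
\hat F(s)=\int_0^\infty\exp\big(-a\,\sigma_B(\sigma(s))\big)\dd F_A(a),
\qquad s\ge0.
\end{equation}
In other words, $\hat F=\Phi\hat F$, where
$\Phi f:=\hat F_A\circ\sigma_B\circ\sigma_f$.

Here is Theorem 1 of \cite{HLS}, followed by three complements which our proof
gives at no extra cost.

\begin{theorem}\label{T1}
In this setting, the conditions
\begin{equation}\label{cond}
\E[T]<1,\quad \E[A]=1,\quad \E[A^2]<\infty,\quad \E[B]<\infty
\end{equation}
hold if and only if Eq.\,\eqref{main} has exactly one solution $X\sim F$ with
mean $\mu$ and finite variance. In that case
\begin{equation}\label{var}
\Var[X]=\frac{\Var[A]+\E[B]+\E[T]}{1-\E[T]}\,\mu^2.
\end{equation}
In addition:

{\rm(a)} The existence of at least one such solution already implies
\eqref{cond}.

{\rm(b)} Under \eqref{cond} there is no other solution with mean $\mu$, even
with infinite variance.

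{\rm(c)} Under \eqref{cond} the functions $f_0(s)=1-\mu s$,
$f_{n+1}=\Phi f_n$ satisfy, with $0^0=1$,
\begin{equation}\label{rate}
|\hat F(s)-f_n(s)|\le\tfrac12\,\E[X^2]\,(\E[T])^n s^2,\qquad s\ge0,\ n\ge0.
\end{equation}
\end{theorem}

The remaining theorems of \cite{HLS} are special cases of Theorem \ref{T1}. The
first corollary is Theorem 4 there. It becomes Theorem 2 there when $\Lambda$
is a positive constant, and Theorem 3 when $A$ is a positive constant.

\begin{corollary}\label{C1}
Let $\Lambda\ge0$ be independent of $A$. Then $\E[T]<1$, $\E[A\Lambda]=1$ and
$\E[A^2]$, $\E[\Lambda^2]$, $\E[B]$ are all finite if and only if the equation
\begin{equation}\label{gamma}
\hat F(s)=\E\big[\big(1+\Lambda\,\sigma_B(\sigma(s))\big)^{-A}\big],
\qquad s\ge0,
\end{equation}
has exactly one solution $X\sim F$ with mean $\mu$ and finite variance. In that
case
\[
\Var[X]=\frac{\Var[A\Lambda]+\E[A\Lambda^2]+\E[B]+\E[T]}{1-\E[T]}\,\mu^2.
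\]
\end{corollary}

The second corollary is Theorem 5 of \cite{HLS}. In it, $\zeta$ denotes the
Riemann-zeta function.

\begin{corollary}\label{C2}
Let $\Lambda\ge0$ be a random variable and $a>1$ a number. Then $\E[T]<1$,
$\E[\Lambda]=-\zeta(a)/\zeta'(a)$ and $\E[\Lambda^2]<\infty$ if and only if the
equation
\begin{equation}\label{zeta}
\hat F(s)=\E\big[\zeta(a+\Lambda\,\sigma(s))\big]/\zeta(a),\qquad s\ge0,
\end{equation}
has exactly one solution $X\sim F$ with mean $\mu$ and finite variance. In that
case
\[
\Var[X]=\frac{\E[\Lambda^2]\,\zeta''(a)/\zeta(a)-1+\E[T]}{1-\E[T]}\,\mu^2.
\]
\end{corollary}

\section{Examples}

Both equations below are treated in \cite{HLS}. The first links
Eq.\,\eqref{main} to the model case, and the second shows the iteration at
work. Neither is used in the proofs.

\begin{example}
Let $X\sim F$ have mean $\mu$, let $Z$ have the length-biased distribution
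$x\dd F(x)/\mu$, and let $X,T,Z$ be independent. Then $\mu\hat F_Z=-\hat F'$,
and Tonelli's theorem gives $\sigma(s)=\mu\int_0^s\hat F_{TZ}(x)\dd x$. So
$Z\stackrel{\rm d}{=}X+TZ$ means $-\hat F'=\hat F\sigma'$, that is,
$\hat F=\e^{-\sigma}$. This is Eq.\,\eqref{main} with $A=1$ and $B=0$. Hence a
solution with mean $\mu$ and finite variance exists exactly when $\E[T]<1$, and
it is then unique.
\end{example}

\begin{example}
Let $A$ be standard exponential, $B=0$ and $T=p\in(0,1)$, so that
$\Phi f=1/(1+\sigma_f)$. By induction,
\[
f_n(s)=1-\frac{\mu s}{1+\lambda_ns},\qquad\text{where}\quad
\lambda_0=0,\quad\lambda_{n+1}=\mu+p\lambda_n.
\]
Since $\lambda_n\to\lambda:=\mu/(1-p)$, the solution is
$\hat F(s)=p+(1-p)/(1+\lambda s)$, with $\E[X^2]=2\mu\lambda$. The error is
\[
\hat F(s)-f_n(s)=\frac{\mu\lambda\,p^ns^2}{(1+\lambda s)(1+\lambda_ns)},
\]
so the constant in \eqref{rate} cannot be lowered.
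\end{example}

\section{Two lemmas}

We quote two textbook facts (Feller \cite{F}, Section XIII.1, Theorems 1 and
2). A distribution on $[0,\infty)$ is determined by its LS-transform. If
LS-transforms of probability distributions converge pointwise to a function $f$
with $f(0^+)=1$, then $f$ is the LS-transform of a probability distribution
(the {\it continuity theorem}).

Moments are read from Taylor's formula for $\e^{-x}$ with integral remainder.
For any random variable $U\ge0$ and $s>0$, it gives the equalities
\begin{align}
\frac{1-\hat F_U(s)}{s}
&=\E\Big[U\int_0^1\e^{-vsU}\dd v\Big]\ \uparrow\ \E[U],\label{m1}\\
r_U(s):=\frac{\hat F_U(s)-1+s\,\E[U]}{s^2}
&=\E\Big[U^2\int_0^1(1-v)\,\e^{-vsU}\dd v\Big]\ \uparrow\ \tfrac12\E[U^2].
\label{m2}
\end{align}
In \eqref{m2} we assume $\E[U]<\infty$. The limits, finite or not, are taken as
$s\downarrow0$ and hold by monotone convergence.

\begin{lemma}\label{L1}
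Let $X\sim F$ have mean $\mu\in(0,\infty)$ and finite variance, let $T,V\ge0$
be arbitrary random variables, and let $\sigma=\sigma_{\hat F}$ be as in
\eqref{sigma}. Then $\hat F_V\circ\sigma$ is the LS-transform of a random
variable $Y\ge0$ with $\E[Y]=\mu\,\E[V]$. If $\E[V]=1$, then
\begin{equation}\label{second}
\E[Y^2]=\mu^2\,\E[V^2]+\E[T]\,\E[X^2].
\end{equation}
Infinite values are allowed in both moment identities.
\end{lemma}

\begin{proof}
For $\delta>0$ put $T_\delta=T+\delta$, $c=\E[1/T_\delta]\in(0,\infty)$ and
$h(s)=c^{-1}\E[\hat F(T_\delta s)/T_\delta]$. Then $h$ is the LS-transform of a
scale mixture of $F$. Given $V$, let $N$ be Poisson with mean $cV$. A sum of
$N$ terms with transform $h$, independent of each other and of $N$, has
LS-transform
\[
\E\big[h(s)^N\big]=\hat F_V\big(c(1-h(s))\big)
=\hat F_V\Big(\E\Big[\frac{1-\hat F(T_\delta s)}{T_\delta}\Big]\Big).
\]
As $\delta\to0$ this tends to $\hat F_V(\sigma(s))$ by bounded convergence,
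where on $\{T=0\}$ we use \eqref{m1}. Since $\sigma(0^+)=0$, the continuity
theorem provides $Y$.

Now let $s\downarrow0$. By \eqref{m1} and bounded convergence,
$\sigma(s)/s\to\mu>0$. Hence
\[
\frac{1-\hat F_Y(s)}{s}
=\frac{\sigma(s)}{s}\cdot\frac{1-\hat F_V(\sigma(s))}{\sigma(s)}
\ \longrightarrow\ \mu\,\E[V],
\]
that is, $\E[Y]=\mu\,\E[V]$. If $\E[V]=1$, the definitions of $r_V$ and $r_X$
give
\[
\hat F_Y(s)=1-\sigma(s)+\sigma(s)^2\,r_V(\sigma(s)),\qquad
\sigma(s)=\mu s-s^2\,\E[T\,r_X(Ts);\,T>0].
\]
Therefore
\[
r_Y(s)=\big(\sigma(s)/s\big)^2\,r_V(\sigma(s))+\E[T\,r_X(Ts);\,T>0],
\]
and \eqref{second} follows from \eqref{m2} and monotone convergence.
\end{proof}

\begin{lemma}\label{L2}
Let $\E[V]=1$, $\theta=\E[T]<\infty$ and $\varepsilon,C\ge0$. If $f,g\in\K$
satisfy $|f(s)-g(s)|\le\varepsilon s+Cs^2$ for all $s\ge0$, then
\[
|\hat F_V(\sigma_f(s))-\hat F_V(\sigma_g(s))|\le\varepsilon s+\theta Cs^2,
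\qquad s\ge0.
\]
\end{lemma}

\begin{proof}
We have $|\e^{-xV}-\e^{-yV}|\le V|x-y|$ for $x,y\ge0$, so the left side is at
most
\[
|\sigma_f(s)-\sigma_g(s)|\le\E\Big[\frac{|f(Ts)-g(Ts)|}{T};\,T>0\Big]
\le\E[\varepsilon s+CTs^2].\qedhere
\]
\end{proof}

\section{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
By Tonelli's theorem, $\sigma_B(s)=\E[(1-\e^{-Bs})/B]$, the ratio being $s$ on
$\{B=0\}$. This is the function $\sigma$ of the constant random variable $1$,
with $B$ in the role of $T$. So Lemma \ref{L1}, with $(X,\mu,T,V)$ replaced by
$(1,1,B,A)$, provides $W\ge0$ such that
\begin{equation}\label{W}
\hat F_W=\hat F_A\circ\sigma_B,\qquad \E[W]=\E[A],\qquad
\E[W^2]=\E[A^2]+\E[B]\ \text{ if }\E[A]=1.
\end{equation}
Thus $\Phi f=\hat F_W\circ\sigma_f$, and \eqref{cond} is equivalent to
\begin{equation}\label{condW}
\theta:=\E[T]<1,\qquad \E[W]=1,\qquad \E[W^2]<\infty.
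\end{equation}
From here on, both lemmas are applied with $V=W$.

\medskip\noindent
{\it Step 1 (Sufficiency: the `if' part).}
Let $X$ be any solution with mean $\mu$ and finite variance. Then
$Y\stackrel{\rm d}{=}X$ in Lemma \ref{L1}, so $\E[W]=1$ and
\[
\E[X^2]=\mu^2\,\E[W^2]+\theta\,\E[X^2].
\]
Since $0<\E[X^2]<\infty$ and $\E[W^2]\ge1$, we obtain \eqref{condW} and
\begin{equation}\label{EX2}
\E[X^2]=\frac{\mu^2\,\E[W^2]}{1-\theta}.
\end{equation}
This proves (a). Subtracting $\mu^2$ and using \eqref{W} gives \eqref{var}.

\medskip\noindent
{\it Step 2 (Necessity: the `only if' part).}
Assume \eqref{condW}, and let $f_0(s)=1-\mu s$, $f_{n+1}=\Phi f_n$. Since
$\sigma_{f_0}(s)=\mu s$, the function $f_1$ is the LS-transform of $\mu W$. By
Lemma \ref{L1} and induction, each $f_n$ with $n\ge1$ is the LS-transform of a
distribution with mean $\mu$ and finite variance.

By \eqref{m2}, $|f_1(s)-f_0(s)|\le Cs^2$ with $C=\frac12\mu^2\E[W^2]$. Lemma
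\ref{L2} with $\varepsilon=0$ then gives $|f_{n+1}(s)-f_n(s)|\le C\theta^ns^2$.
Summing the geometric series, we see that $f_n$ converges pointwise to some
$f\in\K$, and
\begin{equation}\label{tail}
|f(s)-f_n(s)|\le\frac{C\,\theta^n}{1-\theta}\,s^2,\qquad s\ge0,\ n\ge0.
\end{equation}
Lemma \ref{L2} applied to \eqref{tail} shows that $\Phi f_n\to\Phi f$, so
$f=\Phi f$. For $n=0$, the bound \eqref{tail} says that
$f(s)=1-\mu s+O(s^2)$. By the continuity theorem $f$ is the LS-transform of a
distribution $F$, which has mean $\mu$ by \eqref{m1} and finite variance by
\eqref{m2}. This proves existence. In view of \eqref{EX2}, the bound
\eqref{tail} is statement (c).

Finally, let $g$ be the LS-transform of any solution with mean $\mu$, and let
$\varepsilon>0$. By \eqref{m1}, the ratio $(g(s)-f_0(s))/s$ lies in $[0,\mu]$
and is at most $\varepsilon$ on some interval $(0,\eta]$. Hence
$|g(s)-f_0(s)|\le\varepsilon s+(\mu/\eta)s^2$ for all $s\ge0$. Since
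$\Phi g=g$, applying Lemma \ref{L2} $n$ times gives
\[
|g(s)-f_n(s)|\le\varepsilon s+\theta^n(\mu/\eta)s^2.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we get $g=f$. This proves
uniqueness and (b).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C1}]
Given $(A,\Lambda)$, let $G$ have the gamma distribution with shape $A$ and
scale $1$, with $G=0$ if $A=0$. The variable $A_1=\Lambda G$ satisfies
\[
\hat F_{A_1}(u)=\E[(1+\Lambda u)^{-A}],\qquad \E[A_1]=\E[A\Lambda],\qquad
\E[A_1^2]=\E[(A^2+A)\Lambda^2].
\]
So Eq.\,\eqref{gamma} is Eq.\,\eqref{main} with $A_1$ in place of $A$. Suppose
that $\E[A\Lambda]=1$. By independence, $\E[A]$ and $\E[\Lambda]$ lie in
$(0,\infty)$, and $\E[A_1^2]=(\E[A^2]+\E[A])\,\E[\Lambda^2]$ is finite exactly
when $\E[A^2]$ and $\E[\Lambda^2]$ are both finite. In that case
$\Var[A_1]=\Var[A\Lambda]+\E[A\Lambda^2]$. Now apply Theorem \ref{T1}.
\end{proof}

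\begin{proof}[\bf Proof of Corollary \ref{C2}]
Let $M$ be independent of $\Lambda$, with $\Prob[M=k]=k^{-a}/\zeta(a)$ for
$k=1,2,\ldots$ The variable $A_2=\Lambda\log M$ satisfies
\[
\hat F_{A_2}(u)=\frac{\E[\zeta(a+\Lambda u)]}{\zeta(a)},\qquad
\E[A_2]=-\frac{\zeta'(a)}{\zeta(a)}\,\E[\Lambda],\qquad
\E[A_2^2]=\frac{\zeta''(a)}{\zeta(a)}\,\E[\Lambda^2].
\]
So Eq.\,\eqref{zeta} is Eq.\,\eqref{main} with $A_2$ in place of $A$ and with
$B=0$, for which $\sigma_B(u)=u$. Now apply Theorem \ref{T1}.
\end{proof}

\section{Concluding remarks}

\begin{remark}
Our Lemma \ref{L1} replaces the use in \cite{HLS} of Bernstein's theorem, of
the composition rules for Bernstein functions, and of two differentiations of
the equation and of its iterates (Lemmas 1, 2 and 6 there). Our Lemma \ref{L2}
makes unnecessary the sharp two-moment bound, the equilibrium distributions,
the lemma on monotone limits and the separate uniqueness lemma (Lemmas 5, 7,
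8(i)--(iii), 9 and 10 there). What we keep are the Lipschitz property of
$\e^{-x}$ and the limits \eqref{m1} and \eqref{m2}, which were proved above.
The separate proofs of Theorems 4 and 5 there are replaced by two
substitutions.
\end{remark}

\begin{remark}
A contraction proof in the style of \cite{Al,I02,IJ,R} needs a metric on
distributions, a completeness theorem for it, and an estimate for weighted
random sums in that metric. It yields uniqueness within the moment class on
which the metric is defined. Here convergence comes from a geometric series of
real numbers at each fixed $s$, and the term $\varepsilon s$ gives uniqueness
among all solutions with mean $\mu$. An atom of $T$ or $B$ at zero needs no
separate construction.
\end{remark}

\begin{remark}
Like \cite{HLS}, we have treated the finite-variance problem. For $A=1$, $B=0$
and $T>0$ with $\E[\log T]$ well defined, Iksanov \cite{I02} shows that a
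solution with mean $\mu$ exists exactly when $\E[\log T]<0$. That result also
covers solutions with infinite variance, and we do not claim to reprove it.
\end{remark}

\end{document}
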